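# Optimal Rates for Directional Tail Dependence under Khoudraji's Device

Claude

*Autonomous unpublished manuscript*

## Abstract

Garcin and Nicolas (2026) measure the directional dependence of extreme events by a difference of two conditional tail expectations, and they evaluate their estimator on copulas made asymmetric by Khoudraji's device. We determine how far this estimator can be improved in that model. The data are i.i.d., and the base copula is unknown, exchangeable, and subject to a second-order tail condition with known exponent $\beta\in(0,1]$. Let $\delta\in(0,1)$ be the asymmetry parameter and $\kappa=\delta/(1-\delta)$. With the best deterministic intermediate thresholds, their estimator has worst-case error of order $n^{-\beta/(2\beta+1+\kappa)}$. When $\delta$ is known, the minimax rate is $n^{-\beta/(\beta\max(2,\kappa)+1)}$, with a logarithmic factor at $\delta=2/3$. It is attained by a rank estimator that reads both directions from the tail of one variable. When the parameter is only known to lie in $[\delta-\eta,\delta]$, we find the minimax rate for every $\eta$. An uncertainty $\eta=1/\log n$ erases the whole gain, and the original estimator is then rate optimal. The lower bounds come from explicit pairs of positively quadrant dependent copulas with opposite directions. Finally, the faster rate is attainable with $\delta$ unknown, provided that $\delta$ is bounded away from one and that the base exceeds the independence copula somewhere by a fixed amount.

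## 1 Introduction

Asymmetric extremes can originate in a symmetric mechanism. Two river gauges, or two assets, may respond alike to common conditions, while one of them is also exposed to an independent shock. Khoudraji's device (Khoudraji, 1995) is a standard model of this situation. It turns an exchangeable copula $C$ into

$$K_{\delta,C}(u,v)=u^{\delta}\,C(u^{1-\delta},v), \tag{1}$$

where $\delta$ measures the strength of the shock. Product constructions of this kind are used for ocean data (Vanem, 2016; Zhang et al., 2018). Quessy and Kortbi (2016) test membership of model (1) without specifying $C$.

To quantify asymmetry in the tails, Garcin and Nicolas (2026) compare the mean rank of $X$ when $Y$ is extreme with the mean rank of $Y$ when $X$ is extreme. The limiting difference is their directional tail dependence (DTD) coefficient. Each term is a version of the causal tail coefficient of Gnecco et al. (2021). Garcin and Nicolas prove strong consistency of the empirical estimator, as well as asymptotic normality at a fixed threshold. Since then, Leimenstoll and Schienle (2026) have developed tests in heavy-tailed linear models, and Bücher and Krali (2026) have proved asymptotic normality at intermediate thresholds under nonparametric conditions. All these works estimate each direction by averaging over the extremes of the conditioning variable. To our knowledge, none of them establishes whether a different procedure could converge faster.

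Model (1) gives a specific reason to ask. In their simulation study, Garcin and Nicolas observe that conditioning on $X$ at threshold $t$ amounts to conditioning in the base copula at the much less extreme threshold $t^{1-\delta}$. One direction of their estimator therefore has a large bias. Because the base is exchangeable, the same information is also present in the tail of $Y$, although the shock partly conceals it.

In this paper, we determine how much of that information can be recovered when $C$ is unknown and satisfies a second-order tail condition with known exponent. There are three results.

1. If $\delta\in(0,1)$ is known, the empirical estimator can be improved by a power of $n$. The optimal exponent is constant up to $\delta=2/3$ and decreases afterwards.
2. If $\delta$ is known up to an error $\eta$, we obtain the minimax risk up to constants, uniformly in $\eta$. The empirical estimator is rate optimal exactly when $\eta\log n$ is bounded away from zero.
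3. If $\delta$ is bounded away from one and $C$ exceeds independence somewhere by a fixed amount, then $\delta$ can be learned from the ranks and the whole improvement is recovered.

The lower bounds already hold for finding the sign of the coefficient, which is what orients an edge in a DTD network.

Several ingredients are classical. We use Le Cam's two-point method (Tsybakov, 2009), in the tradition of the best attainable rates of Hall and Welsh (1984) and Drees and Huang (1998). Our estimator uses inverse probability weights, and slow rates caused by such weights are familiar in other models (Khan and Tamer, 2010). The minimum-distance treatment of $\delta$ follows an idea of Quessy and Kortbi (2016). Our contribution consists of the matching rates and of the estimators and examples that establish them.

Section 2 describes the model. Section 3 gives the lower bound and the estimators that attain it. Section 4 treats the empirical estimator and the estimation of $\delta$, and Section 5 concludes. The proofs are in the appendices.

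## 2 Directional Tail Dependence under Khoudraji's Device

Let $(X,Y)$ have continuous margins and copula $K$, and put $U=F_X(X)$ and $V=F_Y(Y)$. The transformed conditional tail expectations are

$$\chi^{Y\to X}(v)=\mathbb E[U\mid V\le v]=1-\frac1v\int_0^1K(u,v)\,du,\qquad \chi^{X\to Y}(t)=1-\frac1t\int_0^1K(t,y)\,dy .$$

Their limits at zero are written $\chi^{Y\to X}$ and $\chi^{X\to Y}$. The DTD coefficient is $\chi(K)=\chi^{Y\to X}-\chi^{X\to Y}$. Under positive quadrant dependence (PQD), meaning $K(u,v)\ge uv$, a positive value says that $X$ is tail-directed toward $Y$, and a negative value says the reverse.

We observe $n$ independent copies of $(X,Y)$. Let $\widehat U_i,\widehat V_i$ be the ranks divided by $n$, and let $\widehat K_n$ be their empirical distribution function. Replacing $K$ by $\widehat K_n$ above gives the estimators $\widehat\chi_n^{Y\to X}(v)$ and $\widehat\chi_n^{X\to Y}(t)$ of Garcin and Nicolas (2026). We call their difference the *empirical estimator*.

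**Definition 2.1 (Admissible Base).** Fix $\beta\in(0,1]$ and $L>0$. The class $\mathcal C$ consists of the exchangeable copulas $C$ for which some function $G$ satisfies

$$\int_0^1\left|\frac{C(w,v)}{v}-G(w)\right|dw\le Lv^{\beta},\qquad 0<v\le1. \tag{2}$$

For $0\le\eta\le\delta<1$, we write

$$\mathcal K(\delta,\eta)=\{K_{\delta_*,C}:\ \delta-\eta\le\delta_*\le\delta,\ C\in\mathcal C\}.$$

Condition (2) does not require a density. For a suitable $L$, it covers the three base families simulated by Garcin and Nicolas.

- If $\partial_2^2C$ is bounded, as for the Frank copula, Taylor's formula gives $\beta=1$.
- For the Clayton copula, $0\le1-C(w,v)/v\le\min\{1,(v/w)^\theta/\theta\}$. Hence $G=1$ and $\beta=\min(\theta,1)$ if $\theta\ne1$. Any $\beta<1$ works if $\theta=1$.
- For the Gaussian copula with correlation $\rho\in(0,1)$, the mean of one coordinate, given that the other equals $v$, is $\Phi(\rho\,\Phi^{-1}(v)/\sqrt{2-\rho^2})$. Hence $G=1$ and $\beta=\rho^2/(2-\rho^2)$.

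Throughout the paper,

$$\gamma=1-\delta,\qquad \kappa=\delta/\gamma,\qquad b=\beta\gamma .$$

Let $(W,V)$ have distribution $C$, and let $N$ be an independent shock with $\mathbb P(N\le w)=w^\kappa$ on $[0,1]$. Then $K_{\delta,C}$ is the distribution of $(U,V)$, where

$$U^{\gamma}=\max(W,N). \tag{3}$$

In particular, $\mathbb P(U\le u\mid V)\le u^\delta$.

**Proposition 2.1.** *Let $K=K_{\delta,C}$ with $C\in\mathcal C$ and $\delta\in[0,1)$. Put $I(v)=v^{-1}\int_0^1C(w,v)\,dw$ and $I(0)=\int_0^1G(w)\,dw$. Then*

$$1-\chi^{X\to Y}(t)=I(t^\gamma),\qquad I(v)=\frac{\gamma}{v}\int_0^1u^{-2\delta}K(u,v)\,du . \tag{4}$$

*Moreover,*

$$|\chi^{X\to Y}(t)-\chi^{X\to Y}|\le Lt^{b},\qquad |\chi^{Y\to X}(v)-\chi^{Y\to X}|\le(1+\kappa)Lv^\beta, \tag{5}$$

*and*

$$\chi(K)=\int_0^1G(w)k(w)\,dw,\qquad k(w)=1-(1+\kappa)w^{2\kappa}. \tag{6}$$

Appendix A contains the proof. The first identity in (4) is due to Garcin and Nicolas (2026, Section 4.1). The second expresses the same quantity through the tail of $Y$.

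For the Gaussian and Clayton bases above, (6) gives $\chi(K)=\delta/(1+\delta)$. The limiting coefficient thus increases with $\delta$, while its value at a fixed threshold returns to zero as $\delta\to1$. This gap is the bias that we seek to reduce.

## 3 Minimax Estimation of DTD

### 3.1 Rates and Lower Bound

Let $r_n=r_n(\delta)$ be the unique solution in $(0,1]$ of

$$n\,r^{2+1/\beta}=J(r),\qquad J(r)=1+\int_r^1w^{1-\kappa}\,dw . \tag{7}$$

Then $r_n\ge n^{-1/3}$ and, for fixed $\delta$,

$$r_n\asymp\begin{cases}n^{-\beta/(2\beta+1)}&\text{if }\delta<2/3,\\ (n/\log n)^{-\beta/(2\beta+1)}&\text{if }\delta=2/3,\\ n^{-\beta/(\kappa\beta+1)}&\text{if }\delta>2/3.\end{cases}$$

The cost of uncertainty about the asymmetry parameter is

$$s_n=\Delta^{1/(2b+1)}\,n^{-b/(2b+1)},\qquad \Delta=\min(1,\eta\log n). \tag{8}$$

Since $b/(2b+1)=\beta/(2\beta+1+\kappa)$, the term $s_n$ exceeds $r_n$ by a power of $n$ when $\Delta=1$ and $\delta>0$.

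**Theorem 3.1.** *Fix $\beta\in(0,1]$, $L>0$, and $\delta,\alpha\in(0,1)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\eta\in[0,\delta]$, the class $\mathcal K(\delta,\eta)$ contains two PQD copulas $K_+$ and $K_-$ with*

$$\chi(K_+)=-\chi(K_-)\ge c\,(r_n+s_n),\qquad \mathrm{TV}\big(K_+^{\otimes n},K_-^{\otimes n}\big)\le\alpha .$$

*Consequently, even with known margins, every rule for choosing the direction errs with probability at least $(1-\alpha)/2$ under one of them. Every estimator has mean absolute error at least $c(1-\alpha)(r_n+s_n)/2$ under one of them.*

The examples are constructed in Appendix B. Their mechanisms are as follows.

- For $\delta<2/3$, the obstacle is the usual scarcity of extreme observations.
- For $\delta>2/3$, a stronger obstacle appears. A rearrangement of the values of $W$ below $r$ is visible only when $N\le r$, an event of probability $r^\kappa$.
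- At $\delta=2/3$, all dyadic scales of $W$ are equally hard to observe, which produces the logarithm.

The term $s_n$ has a different origin. If $C(w,v)/(wv)$ depends only on the product $\log w\,\log v$, Khoudraji's device leaves the copula exchangeable. An example is the copula $wv\exp(-\theta\log w\log v)$ of Gumbel (1960). We build PQD bases that have this form except in the far tails. Two values of $\delta$ then give the same distribution outside a thin strip, but opposite directions.

### 3.2 Estimators and Upper Bound

Put $v_n=r_n^{1/\beta}$ and $u_n=r_n^{1/\gamma}$. The second identity in (4) suggests the truncated statistic

$$\widehat A_n(v)=\frac\gamma v\int_{u_n}^1u^{-2\delta}\,\widehat K_n(u,v)\,du .$$

When $\delta$ is known, we use

$$\widetilde\chi_n(\delta)=\widehat\chi_n^{Y\to X}(v_n)-1+\widehat A_n(v_n). \tag{9}$$

This estimator depends only on the $X$-ranks of the $\lfloor nv_n\rfloor$ observations with the smallest $Y$. In effect, it evaluates $\chi^{X\to Y}$ at the threshold $v_n^{1/\gamma}$. If $\beta<1$ and $\kappa>2\beta$, this threshold is $o(1/n)$, beyond the range of the observed values of $X$.

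When the true parameter may differ from $\delta$, the weights in $\widehat A_n$ are slightly wrong. We correct them by comparing the two sides of (4) at moderate thresholds. For $\eta>0$, put

$$t_n=(n\Delta^2)^{-1/(2b+1)},\qquad \ell=\gamma\log(1/t_n).$$

We define $\widetilde\chi_n(\delta,\eta)$ in three cases.

- If $\Delta=1$, it is the empirical estimator with both thresholds equal to $t_n$.
- If $\Delta<1$ and $s_n\ge r_n$, it is

$$\widetilde\chi_n(\delta,\eta)=\widetilde\chi_n(\delta)+\int_{\ell-1}^{\ell}\Big[1-\widehat\chi_n^{X\to Y}(e^{-x/\gamma})-\widehat A_n(e^{-x})\Big]dx . \tag{10}$$

- If $s_n<r_n$, we increase $\eta$ until $s_n=r_n$ and then use (10). For large $n$, this happens at some $\eta<1/\log n$.

**Theorem 3.2.** *Fix $\beta\in(0,1]$, $L>0$, and $\delta\in(0,1)$. There are $c'$ and $n_0$ such that, for all $n\ge n_0$ and $\eta\in[0,\delta]$,*

$$\sup_{K\in\mathcal K(\delta,0)}\mathbb E\,|\widetilde\chi_n(\delta)-\chi(K)|\le c'r_n,\qquad \sup_{K\in\mathcal K(\delta,\eta)}\mathbb E\,|\widetilde\chi_n(\delta,\eta)-\chi(K)|\le c'(r_n+s_n).$$

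Appendix C contains the proof. Together, the two theorems give

$$\inf_{\widehat\chi}\ \sup_{K\in\mathcal K(\delta,\eta)}\mathbb E\,|\widehat\chi-\chi(K)|\asymp r_n+s_n, \tag{11}$$

uniformly in $\eta$, with known or unknown margins. By Markov's inequality, the sign of $\widetilde\chi_n(\delta,\eta)$ is correct with probability at least $1-\alpha$ whenever $|\chi(K)|\ge c'(r_n+s_n)/\alpha$. Thus $r_n+s_n$ is also the order of the separation needed to determine the direction.

## 4 Comparison with the Empirical Estimator

### 4.1 Threshold Selection

The next result shows that a better deterministic choice of thresholds cannot deliver the gain of (9). For $\varepsilon>0$, let

$$\mathcal C_\varepsilon=\Big\{C\in\mathcal C:\ \max_{w,v}\,[C(w,v)-wv]\ge\varepsilon\Big\}.$$

A sequence of thresholds is *intermediate* if it tends to zero and its product with $n$ tends to infinity.

**Theorem 4.1.** *Fix $\beta\in(0,1]$, $L>0$, and $\delta\in(0,1)$. There are $\varepsilon,c>0$ such that, for all deterministic intermediate sequences $t'_n$ and $v'_n$ and all large $n$,*

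$$\sup_{C\in\mathcal C_\varepsilon}\mathbb E\,\big|\widehat\chi_n^{Y\to X}(v'_n)-\widehat\chi_n^{X\to Y}(t'_n)-\chi(K_{\delta,C})\big|\ge c\,n^{-b/(2b+1)}.$$

The proof is in Appendix D. The case $\Delta=1$ of Theorem 3.2 shows that this order is attained. In view of (11), the best-tuned empirical estimator is rate optimal over $\mathcal K(\delta,\eta_n)$ if and only if $\liminf_n\eta_n\log n>0$.

Table 1 compares the exponents for the values of $\delta$ tabulated by Garcin and Nicolas.

**Table 1.** Exponent of $1/n$ in the worst-case mean absolute error.

| | $\delta=0.10$ | $0.25$ | $0.50$ | $0.75$ | $0.90$ |
|---|---|---|---|---|---|
| **Panel A: $\beta=1$** | | | | | |
| Empirical estimator | 0.321 | 0.300 | 0.250 | 0.167 | 0.083 |
| Minimax, $\delta$ known | 0.333 | 0.333 | 0.333 | 0.250 | 0.100 |
| **Panel B: $\beta=1/2$** | | | | | |
| Empirical estimator | 0.237 | 0.214 | 0.167 | 0.100 | 0.045 |
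| Minimax, $\delta$ known | 0.250 | 0.250 | 0.250 | 0.200 | 0.091 |

### 4.2 Estimation of the Asymmetry Parameter

The examples behind $s_n$ approach independence as $n$ grows. Over $\mathcal C_\varepsilon$, this obstacle disappears.

Fix an upper bound $\bar\delta\in(0,1)$ and put $\widehat R_n(x,y)=e^{x+y}\widehat K_n(e^{-x},e^{-y})$. For $\delta'\in[0,\bar\delta]$, define

$$\widehat{\mathcal D}_n(\delta')=\sup_{0\le x,y\le\sqrt{\log n}}\left|\widehat R_n\Big(\frac{x}{1-\delta'},y\Big)-\widehat R_n\Big(\frac{y}{1-\delta'},x\Big)\right|.$$

This is the asymmetry that remains after a shock of strength $\delta'$ has been removed. Let $\widehat\delta_n$ be a function of the ranks that minimizes $\widehat{\mathcal D}_n$ to within $1/n$. Let $\chi_n^\star$ be $\widetilde\chi_n(\widehat\delta_n)$, truncated to $[-1,1]$.

**Theorem 4.2.** *Fix $\beta\in(0,1]$ and $\bar\delta\in(0,1)$. For all $L,\varepsilon>0$, the estimator $\chi_n^\star$, which does not use $\delta$, $L$, or $\varepsilon$, satisfies*

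$$\limsup_{n\to\infty}\ \sup_{0\le\delta\le\bar\delta}\ \sup_{C\in\mathcal C_\varepsilon}\frac{\mathbb E\,|\chi_n^\star-\chi(K_{\delta,C})|}{r_n(\delta)}<\infty .$$

*For each fixed $\delta\in(0,\bar\delta]$ and all sufficiently small $\varepsilon$, no estimator has worst-case error $o(r_n(\delta))$ over $\mathcal C_\varepsilon$, even if it uses $\delta$.*

The proof is in Appendix E. Every PQD base in $\mathcal C$ other than independence belongs to some $\mathcal C_\varepsilon$. The upper bound therefore applies to each base in the Khoudraji simulations of Garcin and Nicolas, with its own exponent $\beta$.

## 5 Conclusion

Under Khoudraji's device, the room for improving the empirical DTD estimator depends on what is known about the shock. If its strength is known, or can be learned because the base is sufficiently dependent, both directions can be estimated from one tail and the error falls by a power of $n$. Without such a separation from independence, an uncertainty of $1/\log n$ in this single parameter removes the gain. Formula (11) describes the whole transition.

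The faster rates rely on independent observations, an exchangeable base, and a known exponent $\beta\le1$. They are sharp up to constants. We have not studied the best constants, adaptation to $\beta$, or performance at moderate sample sizes.

## A Proof of Proposition 2.1

By exchangeability, $K(t,y)/t=C(y,t^\gamma)/t^\gamma$, which gives the first identity in (4). The substitution $w=u^\gamma$ gives the second, as well as

$$1-\chi^{Y\to X}(v)=(1+\kappa)\int_0^1w^{2\kappa}\,\frac{C(w,v)}v\,dw .$$

Equations (5) and (6) now follow from (2). ∎

## B Proof of Theorem 3.1

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on $\beta$, $L$, and $\delta$, and $n$ is large.

Let $H^2=\int(\sqrt{dP}-\sqrt{dP_0})^2$, and let $\mathcal P=\int(dP/dP_0-1)^2\,dP_0$ be the Pearson divergence. We use the standard inequalities (Tsybakov, 2009, Section 2.4)

$$H^2\le2\,\mathrm{TV}(P,P_0),\qquad H^2\le\mathcal P,\qquad \mathrm{TV}(P^{\otimes n},P_0^{\otimes n})\le\sqrt n\,H .$$

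Fix $\theta\in(0,1]$. We construct pairs with opposite coefficients and $nH^2\lesssim\theta$. In Steps 1 to 3 the coefficients have size $\gtrsim\theta r_n$, and in Step 4 they have size $\gtrsim\theta s_n$. Taking $\theta$ small then proves the theorem. It suffices to check PQD for the bases, because (1) preserves it.

**Step 1: a reference copula.** For a function $F$ on $[0,1]^2$, write

$$G_F(w)=\lim_{v\to0}\frac{F(w,v)}v,\qquad \|F\|=\sup_{0<v\le1}v^{-\beta}\int_0^1\Big|\frac{F(w,v)}v-G_F(w)\Big|\,dw,\qquad \chi[F]=\int_0^1G_F\,k .$$

The first and third expressions are linear in $F$, and the second is a seminorm. For $\Pi(w,v)=wv$ and $M(w,v)=\min(w,v)$,

$$\|\Pi\|=\chi[\Pi]=0,\qquad \|M\|\le\tfrac12,\qquad \chi[M]=\frac{\delta}{1+\delta}.$$

Let $f(w)=w(1-w)$. Since $k(1)<0$, we can fix a nonnegative, nonzero tent function $\tau_*$ with slopes $\pm1$, supported in a subinterval of $[1/2,1]$ on which $k<0$. Put

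$$F_0(w,v)=\tau_*(w)f(v)+f(w)\tau_*(v).$$

Then $F_0\ge0$, $|\partial_{12}F_0|\le2$, $G_{F_0}=\tau_*$, and $\|F_0\|\le1$. Also $d_0=-\chi[F_0]$ is positive. Set $a=\min(L,1)\min(d_0,1)/20$ and

$$C_0=(1-2a)\Pi+2aM+a'F_0,\qquad 0\le a'\le2a/d_0 .$$

This is an exchangeable PQD copula. As a measure it dominates $\frac12\Pi+2aM$, and $\|C_0\|\le a+a'$.

Put $h=r_n^{1/\beta}$. Steps 2 and 3 define a perturbation $D$, not depending on $a'$, with the following properties:

- $C_1=C_0+\theta D$ is an exchangeable PQD copula;
- $\|D\|\le3a$ and $|\chi[D]|\asymp r_n$;
- $nH^2(K_{\delta,C_0},K_{\delta,C_1})\lesssim\theta$.

Both bases then belong to $\mathcal C$. The choice

$$a'=\frac1{d_0}\Big(\frac{2a\delta}{1+\delta}+\frac\theta2\chi[D]\Big)$$

is admissible for large $n$ and gives $\chi[C_1]=-\chi[C_0]=\theta\chi[D]/2$, as required. We will also have $D(1/2,1/2)\ge0$, so that both bases belong to $\mathcal C_{a/2}$.

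**Step 2: the case $\kappa<2$.** Let $\tau_h(v)=(h-|v-h|)_+$ and

$$D(w,v)=ah^\beta\,[f(w)\tau_h(v)+\tau_h(w)f(v)]. \tag{12}$$

This function is nonnegative and vanishes on the boundary of the square. Its mixed derivative is bounded by $2ah^\beta$ and is supported on a set of area at most $4h$. Hence $C_1$ is a PQD copula and $\mathcal P(C_1,C_0)\lesssim\theta^2h^{1+2\beta}$. By (3), the observed distributions are the images of the bases under the same Markov kernel, which cannot increase $H$. Therefore $nH^2\lesssim\theta^2J(r_n)\lesssim\theta^2$.

We have $G_D=ah^\beta(f+\tau_h)$ and $|\tau_h(v)/v-1|\le\mathbf 1\{v>h\}$, so $\|D\|\le2a$. Direct integration gives

$$\chi[D]=ah^\beta\Big(\frac{\kappa}{3(3+2\kappa)}+O(h^2)\Big). \tag{13}$$

Only the final bound on $nH^2$ used $\kappa<2$.

**Step 3: the case $\kappa\ge2$.** Set

$$[w_1,w_2]=\begin{cases}[h^{\beta/2},1/2]&\text{if }\kappa=2,\\ [h^\beta,eh^\beta]&\text{if }\kappa>2,\end{cases}\qquad \vartheta=\frac{h^\beta}{\log(w_2/w_1)} .$$

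Let $q(w)=\vartheta w^{-2}\mathbf 1\{w_1\le w\le w_2\}$ and $Q(w)=\int_w^1q$. For large $n$ we have $h\le w_1$, $\vartheta\le w_1$, and $w_2\le1/2$. It follows that

$$Q(0)\le1,\qquad hq\le1,\qquad \int_0^1Q(w)\,dw=\int_0^1wq(w)\,dw=h^\beta .$$

Define a distribution $S$ for $(W,V)$ by taking $V$ uniform and drawing $W$ as follows.

- If $V=y\le h$, then $W$ has distribution $q(w)\,dw$ plus an atom of mass $1-Q(0)$ at $y$.
- If $V=y>h$, then $W$ is uniform on $[0,h]$ with probability $hq(y)$, and equals $y$ otherwise.

Off the diagonal, $S$ has the symmetric density $q(w)\mathbf 1\{y\le h\}+q(y)\mathbf 1\{w\le h\}$. It is therefore an exchangeable copula.

Put $D=a(S-M)$. Then $C_1$ is a copula, and $D$ vanishes outside $[0,1/2)^2$. Inside that square, $C_1\ge(1-2a)\Pi+aM\ge\Pi$. Hence $C_1$ is PQD.

We have $G_S=1-Q$, the distribution function of a law with mean $h^\beta$. For $v\le h$, the integral in (2) for $S$ is at most $v/2$. For $v>h$, we bound the $L^1$ distance between two distribution functions by the sum of their means. Since $\mathbb E[W\mid V=y]\le y+h^\beta$, this sum is at most $v/2+2h^\beta$. Thus $\|S\|\le5/2$ and $\|D\|\le3a$. Since $1/2\le k\le1$ on $[0,1/2]$,

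$$\chi[D]=-a\int_0^1Qk\ \in\ [-ah^\beta,-ah^\beta/2].$$

It remains to compare the observed distributions.

Suppose that $\kappa>2$. The two bases can be coupled with the same $V$ so that their values of $W$ differ with probability at most $2\theta ah$, and so that both values are at most $w_2$ when they differ. With a common shock, the values of $U$ can then differ only if $N\le w_2$. By (7),

$$nH^2\le4n\theta ah\,w_2^\kappa\lesssim\theta\,n\,r_n^{\kappa+1/\beta}\lesssim\theta .$$

Suppose that $\kappa=2$. We compare the conditional laws of $Z=\max(W,N)$ given $V=y$, using that $C_0$ dominates $\frac12\Pi+2aM$.

For $y\le h$, the distribution function of $Z$ on $[y,1]$ is $w^2$ under $M$ and $w^2(1-Q(w))$ under $S$. The likelihood ratio is $1-Q(w)+wq(w)/2$, which differs from one by at most $\vartheta/\max(w,w_1)$. The contribution of these $y$ to $\mathcal P$ is therefore

$$\lesssim\theta^2h\vartheta^2\,\mathbb E\big[\max(N,w_1)^{-2}\big]=\theta^2h\vartheta^2\big(1+2\log(1/w_1)\big).$$

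For $y\in[w_1,w_2]$, the law of $Z$ under $M$ has an atom of mass $y^2$ at $y$. Passing to $S$ removes a proportion $hq(y)$ of this atom and adds a density of at most $3w\,hq(y)$ on $(0,y)$. Under $\Pi$, the density of $Z$ is $3w^2$. The contribution of these $y$ is therefore

$$\lesssim\theta^2\int_{w_1}^{w_2}h^2q(y)^2\,y\,dy\le\theta^2h^2\vartheta^2/w_1^2\le\theta^2h\vartheta^2 .$$

Other values of $y$ contribute nothing. By (7), $nH^2\lesssim\theta^2nh^{1+2\beta}/\log(1/h)\lesssim\theta^2$.

**Step 4: an uncertain parameter.** We may assume $s_n\ge r_n$, since otherwise the preceding steps suffice. The definitions of Section 3, together with $r_n\ge n^{-1/3}$ and $\Delta\le1$, then give

$$s_n=\Delta e^{-\beta\ell}=(nt_n)^{-1/2},\qquad \tfrac\gamma3\log n\le\ell\le\log n,\qquad e^{-\ell}\ge v_n . \tag{14}$$

Put $\gamma'=\gamma+\Delta/\log n$, so that $1-\gamma'\in[\delta-\eta,\delta]$. Define

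$$m(x)=\int_0^x\min\{1,(\ell+1-z)_+\}\,dz,\qquad \mu=m(\infty)=\ell+\tfrac12,\qquad \varphi(z)=ze^{-pz/\mu},$$

where $p\in[\sqrt\gamma,3]$ will be chosen below. On $[0,\infty)$ we have $|\varphi'|\le1$, and $(1+z)(|\varphi''(z)|+|\varphi'''(z)|)$ is bounded uniformly in $n$ and $p$.

In this step, let $\vartheta=\theta L\gamma\beta e^{-\beta\ell}$. For $g\in[\gamma,\gamma']$, define the exchangeable base

$$C^g(e^{-x},e^{-y})=e^{-x-y}\big[1+\vartheta\,\varphi\big(m(x)m(y)/g\big)\big].$$

With $m_g(x)=m(gx)/g$, the function $K^g=K_{1-g,C^g}$ is

$$K^g(e^{-x},e^{-y})=e^{-x-y}\,[1+\vartheta\varphi(z)],\qquad z=m_g(x)m(y).$$

Its density on the unit square is

$$1+\vartheta\Big[\varphi(z)-\varphi'(z)\big(m_g'(x)m(y)+m_g(x)m'(y)\big)+\big(\varphi'(z)+z\varphi''(z)\big)m_g'(x)m'(y)\Big]. \tag{15}$$

The density of $C^g$ has the same form, with $m/g$ in place of $m_g$. Both are $1+O(\vartheta\ell^2)$, and hence at least $1/2$ for large $n$. The margins are uniform because $m(0)=0$, and PQD holds because $\varphi\ge0$.

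For $v=e^{-y}$, the integral in (2) for $C^g$ is at most

$$\frac{\vartheta}{g}\,(\mu-m(y))\int_0^\infty e^{-2x}m(x)\,dx\le\frac{\vartheta}{4\gamma}(\ell+1-y)_+\le\frac{\vartheta}{4\gamma\beta}e^{\beta(\ell+1-y)}\le Lv^\beta .$$

Thus $K^\gamma$ and $K^{\gamma'}$ belong to $\mathcal K(\delta,\eta)$.

We next bound their distance. The functions $m_\gamma$ and $m_{\gamma'}$ agree on $[0,\ell/\gamma']$. For every $x$, both $m_g(x)$ and $m_g'(x)$ are Lipschitz in $g$ with constant $(\ell+1)/\gamma^2$, so they change by $O(\Delta)$ between $\gamma$ and $\gamma'$. Regard the bracket in (15) as a function of these two values. By the bounds on $\varphi$, and since $m(y)\le y$ and $0\le m'\le1$, its partial derivatives are $O((1+y)^2)$. Using (14),

$$H^2(K^\gamma,K^{\gamma'})\lesssim\vartheta^2\Delta^2e^{-\ell/\gamma'}\int_0^\infty(1+y)^4e^{-y}\,dy\lesssim\theta^2s_n^2t_n=\theta^2/n .$$

Finally, we choose $p$ to make the directions opposite. We have

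$$\chi(K^g)=\vartheta\int_0^\infty e^{-2x}\big[\varphi(\mu m(x)/g)-\varphi(\mu m_g(x))\big]\,dx .$$

On $[0,\ell]$, both $m(x)$ and $m_g(x)$ equal $x$. Replacing them by $x$ everywhere changes this expression, and its derivative in $g$, by $O(\vartheta\mu\ell e^{-2\ell})$. Hence, uniformly in $g$, $p$, and $\eta$,

$$\frac{\chi(K^g)}{\vartheta\mu}=\frac{g}{(2g+p)^2}-\frac1{(2+p)^2}+o(1),\qquad \frac{\partial_g\chi(K^g)}{\vartheta\mu}=\frac{p-2g}{(2g+p)^3}+o(1).$$

At $g=\gamma$, the main term of the first expression has the sign of $2\sqrt\gamma-p$. Since $\gamma'\to\gamma$, the intermediate value theorem gives $p=2\sqrt\gamma+o(1)$ for which $\chi(K^\gamma)+\chi(K^{\gamma'})=0$. For this $p$, the second expression is bounded below by a positive constant, because $\sqrt\gamma>\gamma$. Therefore

$$\chi(K^{\gamma'})=-\chi(K^\gamma)\gtrsim\vartheta\mu\,\Delta/\log n\gtrsim\theta s_n .$$

This completes the proof. ∎

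## C Proof of Theorem 3.2

We first control the stochastic errors, including the effect of ranks.

**Lemma C.1.** *Let $K$ be a copula, $n\ge2$, and $v\in[1/n,1]$.*

*(a) There is an absolute constant $c$ such that $\mathbb E|\widehat\chi_n^{Y\to X}(v)-\chi^{Y\to X}(v)|\le c\,(nv)^{-1/2}$. The same holds in the other direction.*

*(b) Let $0\le\delta\le\bar\delta<1$, $B\ge1$, $u_0\in[1/(Bn),1]$, and $r=u_0^\gamma$. Suppose that $\mathbb P(U\le u\mid V)\le Bu^\delta$ almost surely for $u\ge u_0$. Then*

$$\mathbb E\left|\frac\gamma v\int_{u_0}^1u^{-2\delta}\big[\widehat K_n(u,v)-K(u,v)\big]\,du\right|\le c\,\sqrt{\frac{J(r)}{n\min(v,r)}},$$

*where $c$ depends only on $B$ and $\bar\delta$.*

*Proof.* We begin with (b), allowing constants to depend on $B$ and $\bar\delta$. Put $\bar u=\max(u,u_0)$ and

$$\psi(u)=\gamma\int_{\bar u}^1x^{-2\delta}\,dx=\int_{\bar u^\gamma}^1w^{-\kappa}\,dw .$$

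The error is $T_1+T_2+T_3$, where

$$\begin{aligned}T_1&=\frac1{nv}\sum_i\big[\psi(\widehat U_i)-\psi(U_i)\big]\mathbf 1\{\widehat V_i\le v\},\\ T_2&=\frac1{nv}\sum_i\psi(U_i)\big[\mathbf 1\{\widehat V_i\le v\}-\mathbf 1\{V_i\le v\}\big],\\ T_3&=\frac1{nv}\sum_i\Big(\psi(U_i)\mathbf 1\{V_i\le v\}-\mathbb E\big[\psi(U)\mathbf 1\{V\le v\}\big]\Big).\end{aligned}$$

The variable $Z=\max(U,u_0)^\gamma$ satisfies $\mathbb P(Z\le w\mid V)\le Bw^\kappa$ on $[r,1]$. By Fubini's theorem,

$$\mathbb E[\psi(U)\mid V]\le B,\qquad \mathbb E[\psi(U)^2\mid V]\le2B\iint_{r<w<y<1}y^{-\kappa}\,dw\,dy\le2BJ(r).$$

The second bound gives $\mathbb ET_3^2\le2BJ(r)/(nv)$.

The two sets of indices in $T_2$ are nested. Their sizes are $\lfloor nv\rfloor$ and a binomial variable with mean $nv$. Conditioning on $V_1,\dots,V_n$ gives $\mathbb E|T_2|\le B(1+\sqrt{nv})/(nv)$.

For $T_1$, condition on $(U_1,V_1)=(u,y)$. Then $n\widehat U_1=1+\xi$, where $\xi$ is binomial with parameters $n-1$ and $u$. Since $n\bar u\ge1/B$, we have $\mathbb E(\widehat U_1-u)^4\lesssim(\bar u/n)^2$. The binomial formula also gives

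$$\mathbb E(1+\xi)^{-8}\le8!\ \mathbb E\prod_{j=1}^8(\xi+j)^{-1}\le8!\,(nu)^{-8},$$

so that $\mathbb E[\max(\widehat U_1,u_0)^{-8\delta}]\lesssim\bar u^{-8\delta}$ by Jensen's inequality. Moreover,

$$|\psi(\widehat U_1)-\psi(u)|\le|\widehat U_1-u|\,\big(\bar u^{-2\delta}+\max(\widehat U_1,u_0)^{-2\delta}\big).$$

By Hölder's inequality, the conditional $L^2$ norm of the left side is $\lesssim n^{-1/2}\bar u^{1/2-2\delta}$.

Let $\pi(y)$ be the conditional probability that $\widehat V_1\le v$, which does not depend on $u$. Chernoff's bound gives $\pi(y)\le e^{-ny/16}$ for $y\ge4v$, and hence $\int_0^1\pi^{1/2}\le36v$. By the Cauchy–Schwarz inequality,

$$\mathbb E|T_1|\lesssim\frac1{v\sqrt n}\,\mathbb E\big[Z^{(1-3\kappa)/2}\,\pi(V)^{1/2}\big].$$

If $\kappa\le1/3$, the power of $Z$ is at most one. Otherwise,

$$\mathbb E\big[Z^{(1-3\kappa)/2}\mid V\big]\lesssim1+\int_r^1w^{(1-\kappa)/2}\,w^{-1}\,dw\lesssim\sqrt{J(r)/r},$$

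again by Cauchy–Schwarz. In both cases $\mathbb E|T_1|\lesssim\sqrt{J(r)/(nr)}$, which proves (b).

For (a), use the same decomposition with $\psi(u)=1-u$. The terms $T_2$ and $T_3$ are bounded as before. In $T_1$, the conditional $L^2$ norm of $\widehat U_1-u$ is $O(n^{-1/2})$, so $\mathbb E|T_1|=O(n^{-1/2})$. ∎

We now prove the theorem. Once $r_n\le1/2$, integration over $[r_n,2r_n]$ gives $J(r_n)\ge2^{-\kappa}r_n^{2-\kappa}$. Together with (7) and $\beta\le1$, this yields

$$1/n\le v_n\le r_n,\qquad nu_n\ge2^{-\kappa},\qquad \frac{J(r_n)}{nv_n}=r_n^2 . \tag{16}$$

Let $A(v)$ denote $\widehat A_n(v)$ with $K$ in place of $\widehat K_n$. By (5), (16), and Lemma C.1(a), the mean absolute error of $\widehat\chi_n^{Y\to X}(v_n)$ for $\chi^{Y\to X}$ is $O(r_n)$ throughout $\mathcal K(\delta,\eta)$.

**Known parameter.** Lemma C.1(b) and (16) give $\mathbb E|\widehat A_n(v_n)-A(v_n)|\lesssim r_n$. Since $A(v)=v^{-1}\int_{r_n}^1C(w,v)\,dw$, we also have $|A(v_n)-I(0)|\le(1+L)r_n$. This proves the first assertion.

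**The case $\Delta=1$.** By (5) and Lemma C.1(a), the error of the empirical estimator is $\lesssim t_n^b+(nt_n)^{-1/2}=2s_n$ for every true parameter $\delta_*\le\delta$.

**The case $\Delta<1$.** Increasing $\eta$ enlarges the model, so we may assume $s_n\ge r_n$ and use (14). Let $\delta_*$ be the true parameter and $\gamma_*=1-\delta_*$.

By (16), $u^{\delta_*-\delta}=1+O(\Delta)$ uniformly on $[u_n,1]$. Lemma C.1(b) therefore applies with the nominal value $\delta$. It gives $\mathbb E|\widehat A_n(v)-A(v)|\lesssim r_n$ for all $v\in[v_n,1]$. In (10), we have $e^{-x}\ge v_n$ and $e^{-x/\gamma}\ge t_n$. The total stochastic error of (10) is thus $O(r_n+s_n)$.

For the bias, the substitution $w=u^{\gamma_*}$ gives

$$A(v)=\int_{u_n^{\gamma_*}}^1\omega(w)\frac{C(w,v)}v\,dw,\qquad \omega(w)=\frac{\gamma}{\gamma_*}\,w^{-2(\delta-\delta_*)/\gamma_*}=1+O(\Delta).$$

The lower limit is at most $r_n$. For $x\in[\ell-1,\ell]$, condition (2) bounds the $L^1$ distance between $C(\cdot,v_n)/v_n$ and $e^xC(\cdot,e^{-x})$ by $O(e^{-\beta\ell})$. Hence

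$$A(v_n)-A(e^{-x})=I(v_n)-I(e^{-x})+O(r_n+\Delta e^{-\beta\ell}).$$

Put $\lambda=\gamma_*/\gamma\ge1$ and $j(x)=I(e^{-x})-I(0)$. By (4), $1-\chi^{X\to Y}(e^{-x/\gamma})=I(e^{-\lambda x})$. The population version of (10) therefore differs from $\chi(K)$ by

$$\int_{\ell-1}^{\ell}[\,j(\lambda x)-j(x)\,]\,dx+O(r_n+s_n).$$

On $[\ell-1,\infty)$ we have $|j|\lesssim e^{-\beta\ell}$. The uniform distributions on $[\ell-1,\ell]$ and $[\lambda(\ell-1),\lambda\ell]$ are within total variation distance $(\lambda-1)\ell=O(\Delta)$. The integral is consequently $O(\Delta e^{-\beta\ell})=O(s_n)$. ∎

## D Proof of Theorem 4.1

Write $t,v$ for the thresholds, $\widehat\chi$ for the empirical estimator, and $\mathcal E$ for the supremum in the theorem. Put

$$\sigma=(n\min(t,v))^{-1/2},\qquad \chi_{t,v}(K)=\chi^{Y\to X}(v)-\chi^{X\to Y}(t).$$

By Lemma C.1(a), there is an absolute constant $c_1$ such that

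$$\mathbb E|\widehat\chi-\chi_{t,v}(K)|\le c_1\sigma\quad\text{for every copula }K. \tag{17}$$

Take $C_0$ from Appendix B with $a'=0$, and let $\varepsilon=a/2$.

**Bias.** Add to $C_0$ the perturbation (12) with $h=t^\gamma/2$. The new base belongs to $\mathcal C_\varepsilon$. By (13), the coefficient $\chi$ increases by an amount $\gtrsim t^b$.

On the other hand, $\chi^{Y\to X}(v)$ cannot increase, because $D\ge0$. Since $\tau_h(2h)=0$, the quantity $I(t^\gamma)$ increases by at most $ah^{\beta+2}$. Thus $\chi_{t,v}$ increases by at most $ah^{\beta+2}=o(t^b)$. One of the two bases must have $|\chi_{t,v}-\chi|\gtrsim t^b$, and (17) gives

$$\mathcal E+c_1\sigma\gtrsim t^b . \tag{18}$$

**Fluctuation.** Let $K_0=K_{\delta,C_0}$, which dominates $\frac12\Pi$ as a measure. Suppose that $t\le v$; otherwise transpose the following perturbation. For large $n$,

$$K^{\pm}(u,y)=K_0(u,y)\pm21c_1\sigma\,\tau_t(u)f(y)$$

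are copulas, with $\mathcal P(K^\pm,K_0)\le c_2/n$ for an absolute constant $c_2$. They need not belong to the model, since (17) holds for all copulas.

The two perturbations move $\chi_{t,v}$ in opposite directions by $21c_1\sigma(1/6+o(1))$. For one of them, $|\chi_{t,v}(K^\pm)-\chi(K_0)|\ge3c_1\sigma$. Under that copula, (17) and Markov's inequality show that the event $\{|\widehat\chi-\chi(K_0)|\ge c_1\sigma\}$ has probability at least $1/2$. By Cauchy–Schwarz, its probability under $K_0$ is at least $\frac14(1+c_2/n)^{-n}\ge\frac14e^{-c_2}$. Hence $\mathcal E\gtrsim\sigma$.

Combining this with (18) gives

$$\mathcal E\gtrsim t^b+(nt)^{-1/2}\ge n^{-b/(2b+1)} .$$

This completes the proof. ∎

## E Proof of Theorem 4.2

The lower bound follows from Steps 1 to 3 of Appendix B, whose bases lie in $\mathcal C_{a/2}$. For the upper bound, constants depend only on $\beta$, $L$, $\bar\delta$, and $\varepsilon$. We may assume $\varepsilon\le1/4$, since otherwise $\mathcal C_\varepsilon$ is empty. Put $\bar\gamma=1-\bar\delta$.

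**Step 1: identification.** Let $R(x,y)=e^{x+y}C(e^{-x},e^{-y})$. This function is symmetric and satisfies $R(x,y)\le e^{\min(x,y)}$. With $\lambda=\gamma/(1-\delta')$, the population version of $\widehat{\mathcal D}_n$ is

$$\mathcal D_n(\delta')=\sup_{0\le x,y\le\sqrt{\log n}}|R(\lambda x,y)-R(x,\lambda y)| .$$

It vanishes at $\delta'=\delta$.

Since $C\in\mathcal C_\varepsilon$, there are $x_0,y_0\le\log(1/\varepsilon)$ with $R(x_0,y_0)\ge1+\varepsilon$. For $\delta'\neq\delta$, put

$$\nu=\max(\lambda,1/\lambda)\le1/\bar\gamma,\qquad \Lambda=\frac{\log(1/\varepsilon)}{\log(1+\varepsilon/2)},\qquad j_0=\Big\lceil\frac{\log\Lambda}{\log\nu}\Big\rceil .$$

Consider the points $(\nu^jx_0,\nu^{-j}y_0)$ for $0\le j\le j_0$. At the last point, $R\le1+\varepsilon/2$. Any two consecutive points are, in some order, of the form $(\lambda x,y)$ and $(x,\lambda y)$, with $x,y\le\Lambda\log(1/\varepsilon)/\bar\gamma$. This bound is below $\sqrt{\log n}$ for large $n$. Summing the increments of $R$ gives $\varepsilon/2\le j_0\,\mathcal D_n(\delta')$. Since $j_0\log\nu\le\log(\Lambda/\bar\gamma)$,

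$$\mathcal D_n(\delta')\gtrsim\log\nu\ge|\delta'-\delta| . \tag{19}$$

**Step 2: estimation of $\delta$.** Let $F_n$ be the empirical distribution function of the pairs $(U_i,V_i)$. Comparing nested sets of indices in each coordinate gives

$$\|\widehat K_n-K\|_\infty\le3\|F_n-K\|_\infty+2/n .$$

Hoeffding's inequality on a grid of mesh $1/n$ shows that the right side is at most $n^{-9/20}$, outside an event of probability $O(1/n)$. Also,

$$\sup_{\delta'}|\widehat{\mathcal D}_n(\delta')-\mathcal D_n(\delta')|\le2e^{2\sqrt{\log n}/\bar\gamma}\,\|\widehat K_n-K\|_\infty .$$

By (19) and the definition of $\widehat\delta_n$, the event $\Omega_n=\{|\widehat\delta_n-\delta|\le n^{-2/5}\}$ has probability $1-O(1/n)$.

**Step 3: substitution.** Take logarithms in (7). The derivative of $(2+1/\beta)\log r-\log J(r)$ with respect to $\log r$ is at least $3$, and $|\partial_\kappa\log J(r)|\le\log(1/r)$. Hence $\log r_n(\delta)$ is Lipschitz on $[0,\bar\delta]$ with constant $O(\log n)$.

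On $\Omega_n$, replacing $\delta$ by $\widehat\delta_n$ therefore changes $\log v_n$ and $\log u_n$ by at most a deterministic amount

$$\zeta=O(n^{-2/5}\log n)=o(r_n).$$

By (16), the same holds for $\log(\gamma u^{-2\delta})$, uniformly over $u\in[u_n/2,1]$.

Let $\widehat A^\star$ be the statistic $\widehat A_n(v_n)$ computed with $\widehat\delta_n$. Let $\widehat A^\pm$ be computed with the true $\delta$, the threshold $v_ne^{\pm\zeta}$, and the lower integration limit $u_ne^{\mp\zeta}$. Since $\widehat K_n$ is nonnegative and nondecreasing,

$$e^{-3\zeta}\widehat A^-\le\widehat A^\star\le e^{3\zeta}\widehat A^+\quad\text{on }\Omega_n .$$

The statistics $\widehat A^\pm$ have deterministic tuning. Moreover $J(r_n/2)\lesssim J(r_n)$, because $J(r_n)\ge2^{-\kappa}r_n^{2-\kappa}$. Lemma C.1(b), (16), and (2) thus give $\mathbb E|\widehat A^\pm-I(0)|\lesssim r_n$, uniformly in $\delta\le\bar\delta$. It follows that

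$$\mathbb E\big[|\widehat A^\star-I(0)|\,\mathbf 1_{\Omega_n}\big]\lesssim r_n .$$

The same comparison applies to $1-\widehat\chi_n^{Y\to X}(v)=v^{-1}\int_0^1\widehat K_n(u,v)\,du$, using Lemma C.1(a) and (5). Truncation to $[-1,1]$ cannot increase the error, and it bounds the contribution of $\Omega_n^c$ by $O(1/n)$. Hence $\mathbb E|\chi_n^\star-\chi(K_{\delta,C})|\lesssim r_n(\delta)$. ∎
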